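\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the cost of disagreement in optimal stopping\\ with diverse discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group whose members discount at different positive rates holds one perpetual put on a diffusion. We ask what share of her own optimal value each member can receive when the planner is able to commit. The diffusion is non-explosive, has non-negative drift below the strike, and has an inaccessible or exit boundary at zero. We prove that a single stopping rule can bring all shares to one, as the initial state tends to infinity, if and only if the Green kernel above the strike is not square integrable. The rule ``estimates'' the discount rate from the time taken to reach the strike. When the condition holds, the smallest worst-case loss is asymptotically a Cram\'er--Rao bound for a compact interval of rates, and it decays with a Chernoff exponent for finitely many rates. Under the same condition, for rates filling a compact interval and an attitude function with $\phi'(y)\asymp y^{-\gamma}$ near zero, we find the asymptotic shares under the planner's exact optimum. They all tend to one if and only if $\gamma=1$, the case of the logarithm.

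\vspace{0.4cm}
\noindent\textbf{Mathematics Subject Classification (2020)}: 60G40, 60J60, 91B14, 62C20

\vspace{0.1cm}
\noindent\textbf{Keywords}: Diverse discount rates, precommitment, attitude function, relative regret, Fisher information, Hilbert--Schmidt resolvent
\end{abstract}

\section{Introduction}

People who share a long-term project seldom share a discount rate. If the project can be terminated only once, they appear to face a plain conflict. Impatient members want to stop as soon as the payoff is moderately good, and patient members want to wait for a better one. Deng, Yu and Zhang \cite{DYZ} model the task of a planner acting for such a group by
\begin{equation}\label{planner}
\sup_{\tau}\int_0^\infty \phi\Big(\E^x\big[e^{-r\tau}g(X_\tau)\big]\Big)\,dF_\rho(r),
\end{equation}
where $X$ is a one-dimensional diffusion, $F_\rho$ is the distribution of the discount rates and $\phi$ is an attitude function. Since \eqref{planner} is time inconsistent, they study its equilibria. For the put payoff $g(x)=(K-x)^+$, under conditions on $X$ and with $y\phi'(y)$ non-decreasing, they obtain an optimal equilibrium $[0,a^*]$ whose barrier does not depend on $\phi$.

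A fixed barrier is ideal for at most one discount rate, and every other member loses a fixed fraction of her value. This loss has two possible sources: the members disagree, and the planner cannot commit. The present paper asks how much is due to the disagreement itself. \emph{How close can one stopping time come to being optimal for all discount rates at once?}

Earlier work gives reasons to expect a real trade-off. For common consumption streams, Jackson and Yariv \cite{JY} show that time-consistent aggregation respecting unanimity is dictatorial. Averaging discount factors leads in the long run to the lowest rate \cite{Weitzman}; see also \cite{GZ}. Most work on stopping with such preferences concerns equilibria, including \cite{EWZ} for linear $\phi$ and \cite{HZ,BWZ} under decreasing impatience. Equilibrium dividends under nonlinear aggregation are treated in \cite{CGLL}. Closer to our question, Lehrer and Pauzner \cite{LP} show that players with different discount factors can gain by trading payoffs across time, and Bahmani et al.\ \cite{Bahmani} show that welfare maximization in Markov decision processes with heterogeneous discounting requires memory. To our knowledge, it has not been observed that dependence on time can remove the conflict altogether in a limit, and the remaining loss has not been quantified.

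Our starting point is that a discount rate acts like a belief. Let $T$ be the time at which $X$, started from $x>K$, first reaches $K$. The member with rate $r$ weighs paths in proportion to $e^{-rT}$. Impatient members therefore care about fast paths and patient members about slower ones. If these sets of paths are almost disjoint, the planner can let each member decide on the paths she cares about. Choosing a stopping rule then amounts to estimating $r$ in an exponential family, whose Fisher information is
\[
I_r(x)=\partial_r^2\ln\E^x[e^{-rT}].
\]

We obtain three results, under the conditions on $X$ stated in Section \ref{sec:model} and in the limit $x\to\infty$. First, the relative losses of all members can be made to vanish simultaneously if and only if an explicit integral $\Gamma$ of the scale function and the speed measure diverges (Theorems \ref{thm:main} and \ref{thm:finite}). This test separates the three examples of \cite{DYZ}. It holds for geometric Brownian motion and for Bessel processes of dimension at least two, and it fails for the square-root diffusion.

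Second, when $\Gamma=\infty$ we find the exact size of the loss. One rule, which uses neither $\phi$ nor $F_\rho$, costs member $r$ the fraction $(1+o(1))\kappa(r)/I_r(x)$ of her value, with $\kappa$ explicit. On a compact interval of rates no rule is asymptotically better, either in the worst case or on average. For finitely many rates the loss is exponentially small in $I_r(x)$. For geometric Brownian motion with $\mu\ge\sigma^2/2$ there is also a bound without any limit: one rule gives \emph{every} rate $r>0$ at least the share $(1+2/\ln(x/K))^{-1/2}$ (Proposition \ref{prop:gbm}).

Third, we ask whether the planner of \eqref{planner} uses this opportunity. Suppose that $\Gamma=\infty$, that the support of $F_\rho$ is a compact interval in $(0,\infty)$, and that $\phi'(y)\asymp y^{-\gamma}$ near zero. We determine the asymptotic share of each member under any maximizer of \eqref{planner} (Theorem \ref{thm:att}). All shares tend to one if $\gamma=1$. For any other $\gamma$, each member in the interior of the interval suffers a loss that does not vanish.

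The tools are classical. The solution for a single rate follows \cite{Salminen,BL}, and the dependence on $r$ is controlled through Krein's theory of strings \cite{KW}. The statistical bounds use the van Trees inequality \cite{GL} and Chernoff's tilting argument \cite{Chernoff}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:red} turns the planner's choice into an estimation problem. Section \ref{sec:main} contains the integral test and the sharp rates. Section \ref{sec:att} studies the role of the attitude function.

\section{Problem Formulation}\label{sec:model}

Fix $K>0$ and $g(x)=(K-x)^+$. Under $\PP^x$, let
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x>0,
\]
where $\mu$ and $\sigma>0$ are locally Lipschitz on $(0,\infty)$. The following two conditions are in force throughout.

\medskip
\noindent\textbf{A-(i)}: $X$ does not reach $\infty$ in finite time. The point $0$ is either not reached in finite time, or is an exit-not-entrance boundary at which $X$ is absorbed.

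\smallskip
\noindent\textbf{A-(ii)}: $\mu\ge0$ on $(0,K)$.

\medskip
We work on the canonical space, enlarged by an independent uniform variable known at time zero. Let $\TT$ be the set of stopping times of the resulting right-continuous filtration $(\F_t)$. Randomization is thus allowed, although none of our explicit rules uses it. Discounted quantities are zero on $\{\tau=\infty\}$. We write $T_a$ for the hitting time of $a$, and $T:=T_K$. For $r>0$, put
\[
U_r(x,\tau):=\E^x\big[e^{-r\tau}g(X_\tau)\big],\qquad V_r(x):=\sup_{\tau\in\TT}U_r(x,\tau).
\]

\begin{definition}[Share and regret]
The share and the regret of member $r$ under $\tau\in\TT$ are
\[
S_r(x,\tau):=U_r(x,\tau)/V_r(x),\qquad L_r(x,\tau):=1-S_r(x,\tau).
\]
The cost of disagreement of a set $J\subset(0,\infty)$ of rates is
\[
\cR(x,J):=\inf_{\tau\in\TT}\sup_{r\in J}L_r(x,\tau).
\]
We say that asymptotic unanimity holds for $J$ if $\cR(x,J)\to0$ as $x\to\infty$.
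\end{definition}

The scale function and the speed measure are given by
\[
s(K)=0,\qquad s'(y)=\exp\Big(-\int_K^y\frac{2\mu(z)}{\sigma^2(z)}dz\Big),\qquad M(dy)=\frac{2\,dy}{\sigma^2(y)s'(y)}.
\]
Let $\varphi_r$ be the decreasing fundamental solution of $\frac12\sigma^2\varphi''+\mu\varphi'=r\varphi$, normalized by $\varphi_r(K)=1$. We use the following facts from \cite[Part I, II.10]{BS}.
\begin{itemize}
\item $\E^x[e^{-rT_a}]=\varphi_r(x)/\varphi_r(a)$ for $0<a\le x$, and $\varphi_r'/s'\to0$ at $\infty$.
\item If $0$ is inaccessible, then $\varphi_r(0+)=\infty$. If $0$ is exit-not-entrance, then $\varphi_r(0):=\varphi_r(0+)<\infty$ and $\varphi_r'/s'\to-\infty$ at $0$.
\end{itemize}
The process $e^{-rt}\varphi_r(X_t)$ is a non-negative supermartingale, so
\begin{equation}\label{super}
\E^x\big[e^{-r\tau}\varphi_r(X_\tau)\big]\le\varphi_r(x),\qquad\tau\in\TT.
\end{equation}
The function $m_r:=-\varphi_r'/\varphi_r$ solves the Riccati equation
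\begin{equation}\label{riccati}
m_r'=m_r^2-\frac{2}{\sigma^2}(r+\mu m_r).
\end{equation}

A dot will denote differentiation in $r$. For $y>0$, let $G^y_r$ be the resolvent of $X$ killed at $y$, acting on $L^2((y,\infty),M)$. The next lemma is a form of Krein's representation \cite{KW}, and we include its short proof.

\begin{lemma}\label{lem:krein}
Fix $y>0$ and let $e_r:=\varphi_r/\varphi_r(y)$ on $(y,\infty)$. There is a non-zero measure $\nu_y$ on $[0,\infty)$ such that, for all $r>0$,
\[
\dot m_r(y)=\int\frac{\nu_y(d\lambda)}{(r+\lambda)^2},\qquad
-\ddot m_r(y)=2\int\frac{\nu_y(d\lambda)}{(r+\lambda)^3}=2s'(y)\langle e_r,G_r^ye_r\rangle .
\]
\end{lemma}

\begin{proof}
We have $d(e_r'/s')=re_r\,dM$, and $e_r'/s'$ vanishes at infinity. Hence $m_r(y)=rs'(y)\int_y^\infty e_r\,dM>0$, and the bounded function $e_r$ lies in $L^2$. Integrating
\[
d\big((e_qe_r'-e_re_q')/s'\big)=(r-q)e_re_q\,dM
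\]
over $(y,\infty)$ gives $m_r(y)-m_q(y)=(r-q)s'(y)\langle e_r,e_q\rangle$.

The killed process is $M$-symmetric, so $G_r^y=(r+\mathcal A)^{-1}$ for a non-negative self-adjoint operator $\mathcal A$. By the Markov property,
\[
(r-1)G_r^ye_1(z)=(r-1)\E^z\Big[\int_0^{T_y}e^{-rt}e^{-(T_y-t)}dt;\ T_y<\infty\Big]=e_1(z)-e_r(z).
\]
Thus $e_r=(1+\mathcal A)(r+\mathcal A)^{-1}e_1$. This is continuous in $r$, so $\dot m_r(y)=s'(y)\|e_r\|^2$. The claims follow with $\nu_y(d\lambda)=s'(y)(1+\lambda)^2\varpi(d\lambda)$, where $\varpi$ is the spectral measure of $\mathcal A$ at the vector $e_1$.
\end{proof}

In particular $m_r(K)$ is smooth in $r$. By \eqref{riccati}, all $r$-derivatives of $m_r(y)$ are then jointly continuous in $(r,y)$. For $x>K$ define
\[
H_r(x):=\ln\varphi_r(x)=-\int_K^xm_r(y)\,dy,\qquad D_r(x):=-\dot H_r(x),\qquad I_r(x):=\ddot H_r(x).
\]
We often omit the argument $x$. By Lemma \ref{lem:krein}, $D_r$ and $I_r$ are positive and increasing in $x$. The same lemma gives, for $0<r\le q$ and every $x>K$,
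\begin{equation}\label{compare}
(r/q)^2D_r\le D_q\le D_r,\qquad (r/q)^3I_r\le I_q\le I_r,\qquad rI_r\le2D_r .
\end{equation}

We next describe what a member loses when another member's barrier is used.

\begin{lemma}\label{lem:single}
The equation $(K-a)m_r(a)=1$ has a unique root $a_r\in(0,K)$. The function $g/\varphi_r$ is strictly increasing on $(0,a_r]$ and strictly decreasing on $[a_r,K]$. Put
\[
v_r:=\frac{g(a_r)}{\varphi_r(a_r)},\qquad h_r:=\frac{g}{v_r\varphi_r},\qquad
\kappa(r):=\frac{\sigma^2(a_r)\,\dot m_r(a_r)^2}{4\big(r+\mu(a_r)m_r(a_r)\big)}.
\]
Then $r\mapsto v_r$ is $C^2$. For $x\ge K$ and $0<a<K$,
\[
V_r(x)=v_r\varphi_r(x),\qquad S_r(x,T_a)=h_r(a).
\]
Moreover, there is a continuous function $k>0$ on $(0,\infty)^2$ with $k(r,r)=\kappa(r)$ such that
\begin{equation}\label{quad}
h_r(a_\theta)=\exp\big(-k(r,\theta)(r-\theta)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
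The logarithmic derivative of $g/\varphi_r$ is $m_r(a)-1/(K-a)$, which tends to $-\infty$ at $K$. It is positive somewhere. This is clear if $\varphi_r(0+)=\infty$. In the exit case it holds because $s'\ge1$ on $(0,K)$, so that $m_r(0+)=\infty$. At any zero, its derivative equals $-2(r+\mu m_r)/\sigma^2<0$ by \eqref{riccati}. Hence the zero $a_r$ is unique, and the monotonicity follows.

By the implicit function theorem, $r\mapsto a_r$ is $C^1$, with $\dot a_r>0$ and $\frac12\dot m_r(a_r)\dot a_r=\kappa(r)$. Since $g\le v_r\varphi_r$, inequality \eqref{super} gives $V_r(x)\le v_r\varphi_r(x)$. For $x\ge K$ this bound is attained by $T_{a_r}$, and the formula for $S_r(x,T_a)$ follows.

By the first-order condition at $a_r$, we have $\partial_r\ln v_r=-\int_{a_r}^K\dot m_r(y)dy$, which is $C^1$ in $r$. It follows that $\partial_q\ln h_q(a_\theta)=\int_{a_q}^{a_\theta}\dot m_q(y)dy$. As $h_\theta(a_\theta)=1$, we obtain
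\[
-\ln h_r(a_\theta)=\int_\theta^r\int_\theta^q\dot m_q(a_p)\,\dot a_p\,dp\,dq.
\]
The integrand is continuous and positive, which proves \eqref{quad}.
\end{proof}

\begin{remark}\label{rem:eq}
The equilibria of \cite{DYZ} are hitting times of sets $R$, which may be taken closed. From $x>K$, such a rule can yield a positive payoff only at the point $a=\max(R\cap[0,K])$. The share of member $r$ is then at most $h_r(a)$, whatever $x$ is, and $h_r(a)=1$ for at most one $r$. Hence no equilibrium achieves asymptotic unanimity for two distinct rates. The rules below depend on the initial state and on elapsed time, and they require commitment.
\end{remark}

\section{Reduction to an Estimation Problem}\label{sec:red}

For $x>K$, define probability measures on $\F_T$ by
\[
d\Q_r:=e^{-rT-H_r}\mathbf 1_{\{T<\infty\}}\,d\PP^x,
\]
and write $\E_r$ for expectation under $\Q_r$. Then $\E_r[e^{-\lambda T}]=e^{H_{r+\lambda}-H_r}$ for $\lambda>-r$. In particular, $T$ has mean $D_r$ and variance $I_r$ under $\Q_r$. Let
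\[
\cL:=\{r\mapsto L_r(K,\tau):\ \tau\in\TT\}
\]
be the set of regret profiles available at the strike. For $\ell\in\cL$, the function $v_r(1-\ell(r))$ is the Laplace transform of a measure of mass at most $K$. Consequently the elements of $\cL$ have a common Lipschitz constant on each compact subinterval of $(0,\infty)$.

\begin{lemma}\label{lem:red}
For $x>K$ and $\tau\in\TT$, there is an $\F_T$-measurable random function $\ell\in\cL$ such that
\[
L_r(x,\tau)=\E_r[\ell(r)]\qquad\text{for all }r>0.
\]
If $b:(0,\infty)\to(0,K)$ is Borel, the rule $\tau_b:=\inf\{t\ge T:X_t=b(T)\}$ has $\ell(r)=1-h_r(b(T))$.
\end{lemma}

\begin{proof}
The payoff vanishes up to time $T$, so we may replace $\tau$ by $\tau\vee T$. Given the randomization and the path up to $T<\infty$, the variable $\tau-T$ is a stopping time of the shifted path. By the strong Markov property that path has law $\PP^K$. Let $\ell$ be the regret profile of this stopping time. Then
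\[
U_r(x,\tau)=\E^x\big[e^{-rT}v_r(1-\ell(r))\big].
\]
Dividing by $V_r(x)=v_re^{H_r}$ gives the first claim. The second follows from Lemma \ref{lem:single}.
\end{proof}

The planner is therefore a statistician who observes a sample from $\Q_r$, chooses an action $\ell\in\cL$ and suffers the loss $\ell(r)$. The set $\cL$ contains far more than barrier rules. The next lemma controls it: a rule that is nearly optimal for one member looks, to all members, like that member's barrier.

\begin{lemma}\label{lem:stab}
Let $\ell_n\in\cL$ and $\theta_n\to\theta>0$, and suppose that $\ell_n(\theta_n)\to0$. Then $\ell_n(r)\to1-h_r(a_\theta)$ locally uniformly in $r>0$, together with the first two derivatives.
\end{lemma}

\begin{proof}
Let $\tau_n$ have profile $\ell_n$, and put $u_n(r):=U_r(K,\tau_n)$. The functions $u_n$ are holomorphic and bounded by $K$ on the right half-plane. They are thus locally equicontinuous, and $u_n(\theta)\to v_\theta$. Since $v$ is positive and $C^2$, Vitali's theorem reduces the claim to
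\begin{equation}\label{pointwise}
u_n(r)\to g(a_\theta)/\varphi_r(a_\theta)\qquad\text{for each }r\ge\theta.
\end{equation}

By \eqref{super},
\[
0\le\E^K\big[e^{-\theta\tau_n}(v_\theta\varphi_\theta-g)(X_{\tau_n})\big]\le v_\theta-u_n(\theta)\to0.
\]
Fix $0<\eta<\min(a_\theta,K-a_\theta)$. By Lemma \ref{lem:single}, there is $c_\eta>0$ such that $v_\theta\varphi_\theta-g\ge c_\eta g$ outside $(a_\theta-\eta,a_\theta+\eta)$. Stopping outside this interval therefore contributes $o(1)$ to $u_n(r)$ for each $r\ge\theta$. With $Z_n:=e^{-\tau_n}\mathbf 1_{\{|X_{\tau_n}-a_\theta|<\eta\}}$, we get
\begin{equation}\label{Zn}
\big|u_n(r)-g(a_\theta)\E^K[Z_n^r]\big|\le\eta+o(1).
\end{equation}

Path continuity gives $Z_n\le Z:=\exp(-T_{a_\theta+\eta})\le1$, and $\E^K[Z^r]=1/\varphi_r(a_\theta+\eta)$. Using \eqref{Zn} at $r=\theta$, we find for $r\ge\theta$ that
\[
0\le\E^K[Z^r-Z_n^r]\le\frac r\theta\,\E^K[Z^\theta-Z_n^\theta]
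\le\frac r\theta\Big(\frac1{\varphi_\theta(a_\theta+\eta)}-\frac1{\varphi_\theta(a_\theta)}+\frac{\eta}{g(a_\theta)}\Big)+o(1).
\]
Insert this in \eqref{Zn}, let $n\to\infty$ and then $\eta\to0$. This proves \eqref{pointwise}.
\end{proof}

\begin{lemma}\label{lem:loss}
\begin{itemize}
\item[(a)] If $r\ne q$, then $\inf_{\ell\in\cL}\big(\ell(r)+\ell(q)\big)>0$.
\item[(b)] Let $r_0>0$ and $0<\kappa'<\kappa(r_0)$. For all sufficiently small $\delta>0$, every $\ell\in\cL$ satisfies
\[
\ell(r)\ge\kappa'(r-\theta)^2\qquad\text{on }N:=[r_0-\delta,r_0+\delta],
\]
where $\theta$ is the smallest minimizer of $\ell$ on $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\ell_n(q)\to0$, then $\ell_n(r)\to1-h_r(a_q)>0$ by Lemma \ref{lem:stab} and \eqref{quad}.

(b) Suppose the claim fails. Then there are intervals $N_n$ shrinking to $r_0$, profiles $\ell_n$ with minimizers $\theta_n\in N_n$, and points $r_n\in N_n$ such that $\ell_n(r_n)<\kappa'(r_n-\theta_n)^2$. In particular $\ell_n(\theta_n)\to0$, so Lemma \ref{lem:stab} applies. By \eqref{quad}, the limit profile has second derivative $2\kappa(r_0)$ at $r_0$. Hence $\ell_n''\ge2\kappa'$ on $N_n$ for large $n$. As $\ell_n(\theta_n)\ge0$ and $\ell_n'(\theta_n)(r_n-\theta_n)\ge0$, Taylor's formula gives $\ell_n(r_n)\ge\kappa'(r_n-\theta_n)^2$, a contradiction.
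\end{proof}

\section{A Necessary and Sufficient Condition for Asymptotic Unanimity}\label{sec:main}

With respect to $M$, the Green kernel of $X$ killed at $K$ is
\[
G(y,z)=s(y\wedge z)\Big(1-\frac{s(y\vee z)}{s(\infty)}\Big),\qquad y,z>K,
\]
where the ratio is zero if $s(\infty)=\infty$. The relevant quantity is
\[
\Gamma:=\int_K^\infty\!\!\int_K^\infty G(y,z)^2\,M(dy)\,M(dz)\in(0,\infty].
\]

\subsection{Discussion of the condition $\Gamma=\infty$}

The condition says that the information about $r$ contained in $T$ is unbounded.

\begin{proposition}\label{prop:HS}
For every $r>0$, the limit of $I_r(x)$ as $x\to\infty$ is the squared Hilbert--Schmidt norm of $G_r^K$. It is infinite if and only if $\Gamma=\infty$.
\end{proposition}

\begin{proof}
Put $A(y):=\int_y^\infty\varphi_r^2\,dM$ and $B(y):=\int_K^y\varphi_r^{-2}\,ds$. The solution $\varphi_r\cdot(B-B(y))$ vanishes at $y$, and its Wronskian with $\varphi_r$, taken with respect to $s$, is one. So $G_r^y$ has the kernel
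\[
\varphi_r(z)\varphi_r(z')\big(B(z\wedge z')-B(y)\big).
\]
Lemma \ref{lem:krein} and Tonelli's theorem give $-\ddot m_r(y)=2B'(y)\int_y^\infty A^2\,dB$. Integrating over $y>K$ yields
\[
\lim_{x\to\infty}I_r(x)=\int_K^\infty A^2\,d(B^2)
=\iint\varphi_r(z)^2\varphi_r(z')^2B(z\wedge z')^2M(dz)M(dz')=\|G_r^K\|_{\rm HS}^2.
\]

Since $G_r^K\le G$ as kernels, this norm is finite if $\Gamma<\infty$. Conversely, suppose that it is finite. Then $G_r^K$ is compact, self-adjoint and non-negative, so its operator norm is attained at a unit eigenvector $\psi$. Using $2\psi(z)\psi(z')\le\psi(z)^2+\psi(z')^2$ and $rG_r^K1=1-\varphi_r$, we obtain
\[
\|rG_r^K\|=\langle\psi,rG_r^K\psi\rangle\le\int\psi^2(1-\varphi_r)\,dM<1.
\]
The resolvent series $G=\sum_{n\ge0}r^n(G_r^K)^{n+1}$, which holds for non-negative kernels, therefore converges in Hilbert--Schmidt norm. Hence $\Gamma<\infty$.
\end{proof}

We apply the test to the three models considered in \cite{DYZ}. Each satisfies \textbf{A-(i)} and \textbf{A-(ii)} for the parameters below.

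\medskip
\noindent\textbf{Example-1}: Let $dX_t=\mu X_tdt+\sigma X_tdW_t$ with $\mu\ge0$. Put
\begin{equation}\label{gbm}
\beta:=\mu-\frac{\sigma^2}2,\qquad w_r:=\sqrt{\beta^2+2\sigma^2r},\qquad f(r):=\frac{\beta+w_r}{\sigma^2},\qquad \xi:=\ln\frac xK.
\end{equation}
Then $H_r=-f(r)\xi$, $D_r=\xi/w_r$ and $I_r=\sigma^2\xi/w_r^3$. Hence $\Gamma=\infty$.

\medskip
\noindent\textbf{Example-2}: Let $X$ be a Bessel process of dimension $n\ge2$. For large $z$, we have $G\ge cz^{2-n}$ on $[z,2z]^2$ and $M([z,2z])\ge cz^n$, with a constant $c>0$. Hence $\Gamma=\infty$. For $n=3$ one finds $I_r(x)=(x-K)(2r)^{-3/2}$.

\medskip
\noindent\textbf{Example-3}: Let $dX_t=\mu X_tdt+\sigma\sqrt{X_t}\,dW_t$ with $\mu>0$, and put $c:=2\mu/\sigma^2$. Then $G(y,z)\le c^{-1}e^{-c(y\vee z-K)}$ and $M(dy)=2e^{c(y-K)}dy/(\sigma^2y)$. Therefore
\[
\Gamma\le\frac1{\mu^2}\int_K^\infty\!\!\int_K^\infty\frac{e^{-c|y-z|}}{yz}\,dy\,dz<\infty.
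\]
Infinity is a natural boundary in all three examples, so Feller's classification does not decide whether $\Gamma$ is finite.

\subsection{Main results}

Let $\hat r$ be the maximum likelihood estimate of $r$, that is, the unique solution of $D_{\hat r}(x)=T$. Set $\hat r:=1$ if there is no solution. Define
\[
\hat\tau:=\inf\{t\ge T:\ X_t=a_{\hat r}\}.
\]
In words, the planner waits until the strike is reached and then follows the member for whom that waiting time was typical.

\begin{theorem}\label{thm:main}
Assume that $\Gamma=\infty$, and let $J\subset(0,\infty)$ be a compact interval of positive length. As $x\to\infty$, the following hold.
\begin{itemize}
\item[(a)] $I_r(x)L_r(x,\hat\tau)\to\kappa(r)$ uniformly in $r\in J$. In particular, asymptotic unanimity holds for $J$.
\item[(b)] $\displaystyle\cR(x,J)\sim\max_{r\in J}\frac{\kappa(r)}{I_r(x)}$.
\item[(c)] If $F_\rho$ is concentrated on $J$ and has a continuous density there, then
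\[
\inf_{\tau\in\TT}\int L_r(x,\tau)\,dF_\rho(r)\sim\int\frac{\kappa(r)}{I_r(x)}\,dF_\rho(r).
\]
For such $F_\rho$ and $\phi=\ln$, the value of \eqref{planner} is
\[
\int\ln V_r(x)\,dF_\rho(r)-(1+o(1))\int\frac{\kappa(r)}{I_r(x)}\,dF_\rho(r).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:HS} and \eqref{compare}, $I_r\to\infty$ uniformly on $J$.

\smallskip
\noindent\textbf{Step 1: Proof of (a).} All estimates in this step are uniform in $r\in J$. Let $Z:=(D_r-T)/\sqrt{I_r}$, so that $\E_r[Z^2]=1$. Put $\lambda:=I_r^{-1/2}$. Once $\lambda\le r/2$, Taylor's formula and \eqref{compare} give
\[
\ln\E_r[e^{\pm Z}]=H_{r\pm\lambda}-H_r\pm\lambda D_r\le\tfrac12\lambda^2I_{r/2}\le4.
\]
Thus $\E_r[Z^4]$ is bounded. Fix $\delta\in(0,1)$ and let $E:=\{|Z|\le\delta r\sqrt{I_r}/8\}$. The bound on the fourth moment yields
\[
I_r\Q_r(E^c)\to0,\qquad \E_r[Z^2;E]\to1.
\]

For $|q-r|\le\delta r$, inequality \eqref{compare} gives $(1-\delta)^3\le I_r/I_q\le(1+\delta)^3\le8$. Recall that $\dot D_q=-I_q$. On $E$, the equation $D_{\hat r}=T$ therefore has a solution with $|\hat r-r|\le\delta r$, and
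\[
(1-\delta)^6Z^2\le I_r(\hat r-r)^2\le(1+\delta)^6Z^2.
\]
By \eqref{quad}, on $E$ we also have
\[
\big|1-h_r(a_{\hat r})-\kappa(r)(\hat r-r)^2\big|\le\omega(\delta)(\hat r-r)^2,
\]
where $\omega$ does not depend on $x$ and $\omega(0+)=0$. On $E^c$ the loss $1-h_r(a_{\hat r})$ lies in $[0,1]$. Now $L_r(x,\hat\tau)=\E_r[1-h_r(a_{\hat r})]$ by Lemma \ref{lem:red}. Letting $x\to\infty$ and then $\delta\to0$ proves (a).

\smallskip
\noindent\textbf{Step 2: A lower bound for all stopping times.} We claim that every compact interval $J'\subset(0,\infty)$ of positive length satisfies
\begin{equation}\label{lower}
\liminf_{x\to\infty}\ \inf_{\tau\in\TT}\ \frac1{|J'|}\int_{J'}\frac{I_r(x)L_r(x,\tau)}{\kappa(r)}\,dr\ge1.
\end{equation}
Fix $\varepsilon\in(0,1)$ and $r_0>0$. Choose $N$ as in Lemma \ref{lem:loss}(b) with $\kappa'=(1-\varepsilon)\kappa(r_0)$, and put $\bar I:=\max_{q\in N}I_q$. By \eqref{compare}, we can take $N$ so small that
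\[
I_r/\kappa(r)\ge(1-\varepsilon)\bar I/\kappa(r_0)\qquad\text{for all }r\in N,\ x>K.
\]
Given $\tau$, let $\ell$ be its profile from Lemma \ref{lem:red}, and let $\theta$ be the smallest minimizer of $\ell$ on $N$. Then $\theta$ is $\F_T$-measurable, and $L_r(x,\tau)\ge\kappa'\E_r[(\theta-r)^2]$ for $r\in N$.

Let $\pi=\chi^2$ be a probability density, with $\chi\in C^1$ supported in the interior of $N$. The van Trees inequality \cite{GL} reads
\[
\int\E_r[(\theta-r)^2]\,\pi(r)\,dr\ge\Big(\int I_r\,\pi(r)\,dr+4\int\chi'(r)^2dr\Big)^{-1}.
\]
Here it follows from the Cauchy--Schwarz inequality under $\pi(r)dr\,d\Q_r$: the score $Y=D_r-T+\pi'(r)/\pi(r)$ satisfies $\int\E_r[(\theta-r)Y]\pi(r)dr=1$, by integration by parts. Consequently,
\[
\inf_{\tau\in\TT}\int\frac{I_rL_r(x,\tau)}{\kappa(r)}\,\pi(r)\,dr\ge(1-\varepsilon)^2\frac{\bar I}{\bar I+4\int\chi'^2}\longrightarrow(1-\varepsilon)^2.
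\]

If $J'\subset N$, we can choose $\pi$ supported in $J'$ with $\pi\le1/((1-\varepsilon)|J'|)$. This gives \eqref{lower} with $(1-\varepsilon)^3$ on the right. By compactness, a general $J'$ can be split into finitely many intervals, each contained in some such $N$. Since $\varepsilon$ is arbitrary, \eqref{lower} follows.

\smallskip
\noindent\textbf{Step 3: Proof of (b) and (c).} The upper bounds on the regrets follow from (a). For the lower bounds put $b_x(r):=I_1(x)\kappa(r)/I_r(x)$. By \eqref{compare}, the functions $b_x$ are equicontinuous on $J$ and lie between two positive constants. Split $J$ into finitely many intervals $J_j$. By \eqref{lower}, uniformly in $\tau$,
\begin{align*}
I_1\sup_{r\in J}L_r(x,\tau)&\ge(1-o(1))\max_j\min_{J_j}b_x,\\
I_1\int L_r(x,\tau)\,dF_\rho(r)&\ge(1-o(1))\sum_j|J_j|\min_{J_j}(b_xF_\rho').
\end{align*}
As the mesh tends to zero, the maximum and the sum converge to $\max_Jb_x$ and $\int b_x\,dF_\rho$, uniformly in $x$. This proves (b) and the first part of (c).

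Finally, $\ln V_r-\ln U_r=-\ln(1-L_r)\ge L_r$ for every $\tau$. For $\hat\tau$, the two sides are asymptotically equivalent, uniformly on $J$. The second part of (c) follows.
\end{proof}

The next theorem shows that $\Gamma=\infty$ is necessary even for two members. It also gives the rate for a finite group. For $r<q$, define the Chernoff information
\[
C_x(r,q):=\max_{0\le\lambda\le1}\big\{\lambda H_r+(1-\lambda)H_q-H_{\lambda r+(1-\lambda)q}\big\}.
\]

\begin{theorem}\label{thm:finite}
Let $J=\{r_1<\dots<r_n\}\subset(0,\infty)$ with $n\ge2$, and put $C(x):=\min_iC_x(r_i,r_{i+1})$.
\begin{itemize}
\item[(a)] If $\Gamma<\infty$, then $\inf_{x>K}\cR(x,J)>0$.
\item[(b)] If $\Gamma=\infty$, then $C(x)\to\infty$ and $\ln\cR(x,J)\sim-C(x)$ as $x\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r<q$. Since $I_q\le\ddot H\le I_r$ on $[r,q]$,
\[
(q-r)^2I_q/8\le C_x(r,q)\le(q-r)^2I_r/8.
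\]
By \eqref{compare}, the ratio $C(x)/I_{r_1}(x)$ therefore lies between two positive constants.

Let $p\in(r,q)$ solve $D_p=(H_r-H_q)/(q-r)$. This is the point at which $H$ lies furthest below its chord, and hence
\begin{equation}\label{tilt}
\frac{d\Q_r}{d\Q_p}=e^{(p-r)(T-D_p)-C_x(r,q)},\qquad
\frac{d\Q_q}{d\Q_p}=e^{(p-q)(T-D_p)-C_x(r,q)}.
\end{equation}
So $\Q_r(T\le D_p)$ and $\Q_q(T\ge D_p)$ are both at most $e^{-C_x(r,q)}$. Let $t_i$ be the value of $D_p$ for the pair $(r_i,r_{i+1})$, and put $t_0=\infty$, $t_n=0$. The $t_i$ decrease in $i$. Using the barrier $a_{r_i}$ when $t_i<T\le t_{i-1}$ gives, by Lemma \ref{lem:red},
\[
\cR(x,J)\le2e^{-C(x)}.
\]

For the converse, let $(r,q)$ be a consecutive pair attaining $C(x)$. The event $\{|T-D_p|\le2\sqrt{I_p}\}$ has $\Q_p$-probability at least $3/4$. On it, both densities in \eqref{tilt} are at least $\exp(-C(x)-2r_n\sqrt{I_{r_1}})$. By Lemmas \ref{lem:red} and \ref{lem:loss}(a), every $\tau$ thus satisfies
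\[
L_r(x,\tau)+L_q(x,\tau)\ge c\exp\Big(-C(x)-2r_n\sqrt{I_{r_1}(x)}\Big),
\]
with $c>0$ independent of $x$ and $\tau$. Both statements now follow from Proposition \ref{prop:HS}.
\end{proof}

\noindent\textbf{Example-1} (Continued): Here $a_r=Kf(r)/(1+f(r))$ and $\kappa(r)=1/\big(2w_r^2f(r)(1+f(r))\big)$. Thus
\[
L_r(x,\hat\tau)\sim\frac{w_r}{2\sigma^2f(r)(1+f(r))\ln x},\qquad
\frac{\ln\cR(x,\{r,q\})}{\ln x}\to-\frac{(w_q-w_r)^2}{4\sigma^2(w_q+w_r)}.
\]

\noindent\textbf{Examples 2 and 3} (Continued): For the three-dimensional Bessel process, the cost of disagreement is of order $1/x$ for a compact interval of rates, and exponentially small in $x$ for a finite group. For the square-root diffusion, any two distinct rates remain in conflict, uniformly in $x>K$.

\section{Impacts on the Members' Shares by the Attitude Function}\label{sec:att}

When $\Gamma=\infty$, the planner can satisfy everyone in the limit. We now ask whether the maximizers of \eqref{planner} do so, under the following condition.

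\medskip
\noindent\textbf{A-(iii)}: The support of $F_\rho$ is an interval $J=[\rl,\ru]$ with $0<\rl<\ru<\infty$. There are $\gamma\in\mathbb R$, $y_0>0$ and $c\ge1$ such that $\phi$ is $C^1$ on $(0,y_0)$ and
\[
c^{-1}y^{-\gamma}\le\phi'(y)\le c\,y^{-\gamma},\qquad0<y<y_0.
\]
We set $\phi(0):=\phi(0+)\in[-\infty,\infty)$.

\medskip
No concavity is required. The condition covers the explicit attitude functions of \cite{DYZ}: we have $\gamma=1-p$ for $y^p/p$, $\gamma=1$ for $\ln y$, and $\gamma=0$ for $-e^{-py}$ and $\min(y,\alpha)$.

\subsection{General diffusions}

For $r\in J$, let $\theta_x(r)$ be the maximizer over $q\in J$ of
\[
\Psi(q):=-qD_r(x)-\gamma H_q(x).
\]
It is unique, because $\Psi$ is strictly concave if $\gamma>0$ and strictly decreasing if $\gamma\le0$. The theorem says that member $r$ is served as if her discount rate were $\theta_x(r)$.

\begin{theorem}\label{thm:att}
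Assume that $\Gamma=\infty$ and that \textbf{A-(iii)} holds. For all large $x$, problem \eqref{planner} has a maximizer in $\TT$. For any choice of maximizers $\tau_x^*$,
\begin{equation}\label{limitshare}
\lim_{x\to\infty}\ \sup_{r\in J}\big|S_r(x,\tau_x^*)-h_r(a_{\theta_x(r)})\big|=0.
\end{equation}
If $\gamma=1$, then $S_r(x,\tau^*_x)\to1$ uniformly on $J$. If $\gamma\ne1$, then
\[
\limsup_{x\to\infty}S_r(x,\tau_x^*)<1\qquad\text{for every }r\in(\rl,\ru).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Existence.} By \eqref{compare}, $H_r\le H_{r/2}-rD_r/2\le-r^2I_r/4\to-\infty$. We may therefore take $x$ so large that $V_{\rl}(x)<y_0$.

We use the compactness theorem of Baxter and Chacon \cite{BC}. Every sequence in $\TT$ has a subsequence $(\tau_n)$ and a limit $\tau\in\TT$ such that $\E^x[Y_{\tau_n}]\to\E^x[Y_\tau]$ for every bounded process $Y$ that is a functional of $X$ and is continuous on $[0,\infty]$. Apply this to a maximizing sequence, with $Y_t=e^{-rt}g(X_t)$. Fatou's lemma then yields a maximizer.

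Let $\tau^*$ be any maximizer, let $\ell^*$ be its profile from Lemma \ref{lem:red}, and put $U_q^*:=U_q(x,\tau^*)$. The function $q\mapsto U_q^*$ is continuous. It is positive, since otherwise it would vanish identically and a barrier rule would do better.

\smallskip
\noindent\textbf{Step 2: The maximizer is a Bayes rule.} Mix $\tau^*$ with an arbitrary $\tau$, used with probability $\varepsilon$, and differentiate at $\varepsilon=0$. This shows that $\tau^*$ maximizes $\int\phi'(U_q^*)U_q(x,\tau)\,dF_\rho(q)$. Equivalently, it minimizes
\[
\E^x\Big[\int\ell(q)\,e^{-qT}v_q\phi'(U_q^*)\,dF_\rho(q)\Big].
\]
Let $\Pi_t$ be the probability measure proportional to $e^{-qt}v_q\phi'(U_q^*)\,dF_\rho(q)$. On any event in $\F_T$ we may replace $\tau^*\vee T$ by $T_{a_\theta}$. Hence, almost surely on $\{T<\infty\}$,
\begin{equation}\label{bayes}
\int\ell^*(q)\,\Pi_T(dq)\le\int\big(1-h_q(a_\theta)\big)\,\Pi_T(dq).
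\end{equation}
This holds first for all rational $\theta\in J$, and then for all $\theta\in J$ by continuity.

\smallskip
\noindent\textbf{Step 3: Size of the weights.} Let $c_0>0$ be the minimum of $h_q(a_\theta)$ over $J^2$. By \eqref{bayes}, $1-\ell^*(q)\ge c_0$ for some $q\in J$. The function $u(q):=v_q(1-\ell^*(q))/K$ is the Laplace transform of a sub-probability measure. By monotonicity and Jensen's inequality,
\[
1-\ell^*(r)\ge u(\ru)\ge u(\rl)^{\ru/\rl}\ge(c_0v_{\ru}/K)^{\ru/\rl}=:c_1,\qquad r\in J.
\]
Thus $c_1v_qe^{H_q}\le U_q^*\le v_qe^{H_q}$. By \textbf{A-(iii)}, there is $c_2$, independent of $x$, $t$ and the maximizer, such that
\begin{equation}\label{post}
\Pi_t(dq)\le c_2\,\frac{e^{\Psi_t(q)}\,dF_\rho(q)}{\int e^{\Psi_t}\,dF_\rho},\qquad\Psi_t(q):=-qt-\gamma H_q.
\end{equation}

\smallskip
\noindent\textbf{Step 4: Concentration.} Fix $r\in J$, and put $\theta:=\theta_x(r)$ and $I:=I_{\ru}(x)$. There is $b>0$, depending only on $\gamma$ and $J$, such that
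\[
\sgn(q-\theta)\,\Psi'(q)\le-bI|q-\theta|,\qquad q\in J.
\]
For $\gamma>0$, this follows from $\Psi''\le-\gamma I$ and the optimality of $\theta$. For $\gamma\le0$, we have $\theta=\rl$ and $\Psi'\le-D_r\le-\rl I/2$ by \eqref{compare}.

Fix $0<\delta<\ru-\rl$, and let $E:=\{|T-D_r|\le b\delta I/2\}$. By Chebyshev's inequality and \eqref{compare}, $\Q_r(E)\to1$ uniformly in $r$. Since $\Psi_T'=\Psi'+D_r-T$, on $E$ we have
\[
\sgn(q-\theta)\,\Psi_T'(q)\le-b\delta I/2\qquad\text{for }q\in J,\ |q-\theta|\ge\delta.
\]
If $\theta+3\delta\le\ru$, the values of $\Psi_T$ on $[\theta+3\delta,\ru]$ therefore lie at least $b\delta^2I/2$ below its values on $[\theta+\delta,\theta+2\delta]$. The same argument applies to the left of $\theta$.

Because $F_\rho$ has support $J$, all subintervals of $J$ of length $\delta$ have mass at least some $p_\delta>0$. By \eqref{post}, on $E$,
\[
\Pi_T(|q-\theta|\ge3\delta)\le2c_2\,p_\delta^{-1}e^{-b\delta^2I/2}.
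\]
It follows that $\int|q-\theta|\,\Pi_T(dq)\to0$ in $\Q_r$-probability, uniformly in $r\in J$.

\smallskip
\noindent\textbf{Step 5: The shares.} Let $\Lambda$ be a common Lipschitz constant on $J$ for the profiles in $\cL$. By \eqref{bayes},
\[
\ell^*(\theta)\le2\Lambda\int|q-\theta|\,\Pi_T(dq).
\]
By Lemma \ref{lem:stab} and the compactness of $J$, for each $\varepsilon>0$ there is $\eta>0$ such that
\[
\ell\in\cL,\quad\theta\in J,\quad\ell(\theta)\le\eta
\quad\Longrightarrow\quad
\sup_{q\in J}|1-\ell(q)-h_q(a_\theta)|\le\varepsilon.
\]
Since $S_r(x,\tau^*)=\E_r[1-\ell^*(r)]$ and $0\le\ell^*\le1$, Step 4 gives \eqref{limitshare}.

It remains to locate $\theta_x(r)$. We have $\Psi'(q)=\gamma D_q-D_r$, so $\theta_x(r)=r$ if $\gamma=1$. If $\gamma<1$, then \eqref{compare} shows that $\Psi'(q)<0$ for $q>\sqrt{\gamma^+}\,r$. If $\gamma>1$, it shows that $\Psi'(q)>0$ for $q<\sqrt\gamma\,r$. Hence
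\[
\theta_x(r)\le\max\big(\rl,\sqrt{\gamma^+}\,r\big)\ \text{ if }\gamma<1,\qquad
\theta_x(r)\ge\min\big(\ru,\sqrt\gamma\,r\big)\ \text{ if }\gamma>1.
\]
For $r\in(\rl,\ru)$, these bounds keep $\theta_x(r)$ away from $r$, uniformly in $x$. The last two claims now follow from \eqref{quad} and \eqref{limitshare}.
\end{proof}

\begin{remark}
Under the conditions of \cite{DYZ}, all power attitudes with $\gamma\le1$ lead to the same optimal equilibrium. With commitment the exponent matters. A planner with $\gamma<1$ treats interior members as more patient than they are, and a planner with $\gamma>1$ treats them as less patient.

The planner gains little from this. For a power attitude, the certainty equivalent $\phi^{-1}(\int\phi(U_r)dF_\rho)$ is monotone and positively homogeneous in $(U_r)$. By Theorem \ref{thm:main}(a), $\hat\tau$ achieves it within a factor $1-O(1/I_1(x))$ of the optimum. For $\gamma\neq1$, the exact optimum thus gives up a non-vanishing fraction of each interior member's value in return for a vanishing relative gain.
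\end{remark}

\subsection{Geometric Brownian motion}

In Example-1, $\theta=\theta_x(r)$ does not depend on $x$. In the notation of \eqref{gbm}, $w_\theta$ is the point of $[w_{\rl},w_{\ru}]$ nearest to $\gamma w_r$. For instance, if $\mu=\sigma^2/2$ and $\gamma\ge0$, then $\theta$ is the point of $J$ nearest to $\gamma^2r$. Theorem \ref{thm:att} gives
\[
\lim_{x\to\infty}S_r(x,\tau_x^*)=\frac{1+f(r)}{1+f(\theta)}\left(\frac{f(\theta)(1+f(r))}{f(r)(1+f(\theta))}\right)^{f(r)}.
\]

We close with a guarantee that needs no limit and no bound on the rates. The rule below agrees with $\hat\tau$ whenever the likelihood equation has a solution.

\begin{proposition}\label{prop:gbm}
Let $X$ be a geometric Brownian motion with $\mu\ge\sigma^2/2$, and let $x>K$. Put
\[
\hat f:=\frac{\beta+\xi/T}{\sigma^2},\qquad\tau^\circ:=\inf\Big\{t\ge T:\ X_t=\frac{K\hat f}{1+\hat f}\Big\}.
\]
Then, for every $r>0$,
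\[
S_r(x,\tau^\circ)\ge\Big(1+\frac{2}{(1+f(r))\ln(x/K)}\Big)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Write $f=f(r)$ and $w=w_r$. The inequality $\ln z\le z-1$ gives
\[
-\ln h_r\Big(\frac{K\hat f}{1+\hat f}\Big)=\ln\frac{1+\hat f}{1+f}+f\ln\frac{f(1+\hat f)}{\hat f(1+f)}\le\frac{(\hat f-f)^2}{\hat f(1+f)}.
\]
We have $\hat f-f=(\xi-wT)/(\sigma^2T)$, and $\hat f\ge\xi/(\sigma^2T)$ because $\beta\ge0$. The right side is therefore at most $\lambda Y$, where
\[
\lambda:=\frac1{(1+f)\xi},\qquad Y:=\frac{(\xi-wT)^2}{\sigma^2T}.
\]
Under $\Q_r$, the time $T$ has the inverse Gaussian density
\[
\frac{\xi}{\sqrt{2\pi\sigma^2t^3}}\exp\Big(-\frac{(\xi-wt)^2}{2\sigma^2t}\Big),\qquad t>0.
\]
For fixed $\xi$ and $w$, this expression integrates to one for every value of $\sigma^2$. Using the value $\sigma^2/(1+2\lambda)$ gives $\E_r[e^{-\lambda Y}]=(1+2\lambda)^{-1/2}$, which is the chi-square identity of \cite{Shuster}. Lemma \ref{lem:red} completes the proof.
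\end{proof}

By contrast, every fixed barrier $a\in(0,K)$ has $h_r(a)\to0$ as $r\to\infty$. In view of Remark \ref{rem:eq}, no equilibrium guarantees a positive share uniformly in $r$, while $\tau^\circ$ does so from every initial state above the strike.

\end{document}
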